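# Convex Bilevel Optimisation over Polyhedra with Small Formulations: Linear Oracle Complexity without Accuracy or Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the calls to a linear minimisation oracle that are needed to solve a convex simple bilevel problem. The feasible region is a line-free polyhedron in $\mathbb R^n$, possibly unbounded. It is the projection of a system of $m$ linear inequalities in $p$ variables with unknown real coefficients, and the oracle returns exact basic solutions.

We construct a cache that infers unseen vertices from past answers. With it, a bilevel problem with known convex objectives is solved exactly in $O(np^2m\log(2m/p))$ calls, whatever the diameter, conditioning or encoding length of the data. For a bounded region cut by one halfspace, linear minimisation takes $O(p^2m\log(2m/p))$ calls. We prove a matching lower bound for $p\ge23$ and $m\ge8p$, which holds for randomised algorithms and for $n=2$. In terms of $m$ alone, one cut therefore costs $\Theta(m^3)$ calls in the worst case. Only oracle calls are counted: the computation between calls is not polynomial.

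## 1 Introduction

### 1.1 Problem Description

Given convex functions $f_{\rm lower},f_{\rm upper}$ and a convex set $S\subseteq\mathbb R^n$, the simple bilevel problem is

$$\min_x\ f_{\rm upper}(x)\quad\text{s.t.}\quad x\in\arg\min_{z\in S}f_{\rm lower}(z).\tag{1}$$

Projection-free methods access $S$ through a linear minimisation oracle (LMO). The adaptive conditional gradient-based method (ACG-BiO) of Giang [12] needs more. Each of its iterations solves a *cut problem*

$$\min\{\langle c,x\rangle : x\in S,\ \langle a,x\rangle\le\xi\}.\tag{2}$$

That work aims to reach exact solutions of (1), to save oracle calls by caching earlier answers, and to allow unbounded regions. It does not quantify what a cache can save. We ask how many calls to the plain LMO of $S$ are needed for (1) and (2) when past answers are used as well as possible.

### 1.2 Related Literature

Jiang et al. [18] introduced the cut (2) for bilevel problems, and Giang [12] obtained $O(1/K)$ rates at both levels after $K$ iterations. Giang-Tran et al. [13] obtained $O(1/\sqrt K)$ rates with the plain LMO. Problem (2) can be approximated by bisection on a multiplier, as in Vladarean et al. [25]. Caching in conditional gradient methods is due to Braun et al. [5]. For unbounded regions, [12] and [9] use oracles over compact subsets of $S$.

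The general bounds that we know depend on numerical data. Linear convergence over polytopes involves the accuracy and a geometric condition number [20]; see also the recent preprint [27] on logarithmic oracle complexity. Exact methods depend on the encoding length of the polyhedron [15, 10] or on a condition number [8]. Bounds free of numerical data are known in special situations. The Newton–Dinkelbach method has one for fractional problems over $0/1$ polytopes [23, 7], and parametric search [22] has one when the code of a suitable oracle is available. Jabbari et al. [17] predict solutions of partly unknown linear programs in a different feedback model, with mistake bounds that depend on the precision of the data.

Our proofs borrow several ideas:

- weighted voting [21], with hypotheses that split after a mistake [3];
- the fact that algebraic equations can be learned with finitely many mistakes, as discussed in [6];
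- the counting of combinatorial types of polytopes by sign patterns [14, 1];
- the testing of a majority prediction by a short certificate [16].

In the lower bound, well-separated arcs of a polygon share inequalities after rescaling. This idea comes from Shitov [24] and Kwan et al. [19]. Polygons with formulations of logarithmic size go back to Ben-Tal and Nemirovski [4].

### 1.3 Contribution and Outline

Suppose that $S$ contains no line and has a formulation with $p$ variables and $m$ inequalities, and that its oracle returns basic solutions (Assumption 1). Write $B=p^2m\log(2m/p)$.

1. We give a cache whose predictions fail at most $O(B)$ times on any sequence of queries (Theorem 3.2).
2. For bounded $S$, any $K$ successive cut problems are solved exactly with $3K+O(B)$ calls (Theorem 4.1). Column generation with an ordinary cache can need exponentially many calls for a single one (Proposition 2.4).
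3. Problem (1) with known convex objectives is solved exactly with $O(nB)$ calls, also for unbounded $S$ and for any finite number of levels (Theorem 5.1). For bounded $S$ and smooth objectives given by first-order oracles, $O(nB)$ calls suffice for every accuracy (Theorem 5.2).
4. If $p\ge23$ and $m\ge8p$, then solving (1) or (2) exactly requires $\Omega(B)$ calls, even for randomised algorithms in the plane (Theorem 6.3).

Section 2 sets out the model. Section 3 presents the cache, Sections 4 and 5 apply it, and Section 6 proves the lower bound.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Real numbers are exact, and computation between oracle calls is free. This is why the coefficients of $S$ are treated as unknown: otherwise no call would be needed.

**Assumption 1.** The set $S\subseteq\mathbb R^n$ is nonempty and contains no line. It is the projection onto the first $n$ coordinates of $Y=\{y\in\mathbb R^p:Ay\le b\}$, where $A\in\mathbb R^{m\times p}$ has rank $p$. The sizes $n\le p\le m$ are known, while $A$ and $b$ are not. On a query $c\in\mathbb R^n$, the oracle returns

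- the projection of a vertex of $Y$ that minimises $\langle c,\cdot\rangle$ over $S$, if the minimum is finite;
- otherwise, the projection $r$ of an extreme ray of $Y$, with $\langle c,r\rangle<0$.

Ties may be broken arbitrarily. If $S$ is a polytope, every oracle that returns optimal vertices of $S$ is of this kind.

**Definition 1.** A *generator* is a vector $(1,v)\in\mathbb R^{n+1}$, identified with the *point* $v$, or a vector $(0,r)$ with $\|r\|=1$, identified with the *ray* $r$. It is *genuine* if $v\in S$, respectively if $r$ is a recession direction of $S$. Oracle answers are regarded as generators.

If a query $c$ is answered by a point $v$, the call *refutes* every point $v'$ with $\langle c,v'\rangle<\langle c,v\rangle$ and every ray $r$ with $\langle c,r\rangle<0$. A call answered by a ray refutes nothing. Genuine generators are never refuted.

The upper bounds use only the following weaker assumption.

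**Assumption 2.** The set $S$ is a nonempty polyhedron that contains no line. We know

- at most $N$ polynomial maps $F_i:\mathbb R^d\to\mathbb R^{n+1}$ and at most $N$ polynomials $P_j:\mathbb R^d\to\mathbb R$, all of degree at most $\Delta$, where $d,N,\Delta\ge1$;
- a rule that determines a set of *active* indices $i$ from the signs of the $P_j$.

There is an unknown $\theta^*\in\mathbb R^d$ such that every active $F_i(\theta^*)$ is a nonnegative multiple of a genuine generator, and every oracle answer is a positive multiple of an active $F_i(\theta^*)$. We put

$$\Lambda=d\,\ln\!\big(16e\,(n+2)^3N^2\Delta^2\big).$$

For example, the image of a known $0/1$ polytope under an unknown real matrix, with an oracle returning vertices, satisfies Assumption 2. This holds whether or not it has a small formulation.

**Lemma 2.1.** *Assumption 1 implies Assumption 2 with $\Lambda=O(p^2m\log(2m/p))$.*

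*Proof.* Let $\theta=(A,b)$, so that $d=m(p+1)$, and let

$$H=\begin{pmatrix}1&0\\ b&-A\end{pmatrix}\in\mathbb R^{(m+1)\times(p+1)}.$$

For a set $I$ of $p$ rows, let $\kappa_I\in\mathbb R^{p+1}$ be the vector of signed maximal minors of $H_I$. It spans $\ker H_I$ when these rows are independent. Take the $F_i$ to be the vectors $\pm\kappa_I$ truncated to their first $n+1$ coordinates, and the $P_j$ to be the entries of all $H\kappa_I$. Declare $\pm\kappa_I$ active when $H(\pm\kappa_I)\ge0$.

An active vector lies in the homogenisation of $Y$, so its truncation is a nonnegative multiple of a genuine generator. Conversely, let $y$ be a vertex or an extreme ray of $Y$. Then $(1,y)$, respectively $(0,y)$, is annihilated by $p$ independent rows of $H$, so it is a positive multiple of an active $\pm\kappa_I$.

We may take $\Delta=p+1$ and $N=(m+1)\binom{m+1}{p}$. The estimate follows from $\binom{m+1}{p}\le(2em/p)^p$. □

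### 2.2 Two Counting Theorems

**Theorem 2.2** (Warren [26]; see [2] for this form). *If $k\ge d$, then $k$ real polynomials of degree at most $\Delta$ on $\mathbb R^d$ realise at most $(8e\Delta k/d)^d$ sign vectors in $\{-,0,+\}^k$.*

In particular, the number of sign vectors is at most $(8e\Delta k)^d$ for every $k\ge1$.

**Theorem 2.3** (Bézout inequality [11]). *Let $V\subseteq\mathbb C^d$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\Delta$ that does not vanish identically on $V$. Then the irreducible components of $V\cap\{f=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $\Delta\deg V$.*

### 2.3 The ACG-BiO Method

Given supports $\beta_k\ge\min_Sf_{\rm lower}$, the method of [12] computes

$$s_k\in\arg\min\big\{\langle\nabla f_{\rm upper}(x_k),s\rangle: s\in S,\ \langle\nabla f_{\rm lower}(x_k),s-x_k\rangle\le\beta_k-f_{\rm lower}(x_k)\big\}$$

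and sets $x_{k+1}=x_k+\alpha_k(s_k-x_k)$, where $\alpha_k=2/(k+2)$.

The natural way to find $s_k$ from a cache is column generation. One solves (2) over the convex hull of the cached vertices, queries $c+\lambda a$ for the optimal multiplier $\lambda$, stores the answer, and repeats.

### 2.4 Motivating Example: Staircases

**Definition 2.** A *staircase of order $M$* is a function

$$\psi(x)=\min_{0\le j<M}(jx+\sigma_j),\qquad \sigma_0=1,\quad 0<\sigma_j\le\sigma_{j-1}/3 .$$

For a nonnegative concave function $\varphi$ on $[0,1]$, let $\mathcal H(\varphi)=\{(x,z):0\le x\le1,\ 0\le z\le\varphi(x)\}$.

Put $t_0=1$, $t_M=0$, and $t_j=\sigma_{j-1}-\sigma_j$ for $0<j<M$. Then, for $0\le j<M$,

$$t_{j+1}<\sigma_j\le t_j,\qquad \psi(x)=jx+\sigma_j\ \text{ on }[t_{j+1},t_j].\tag{3}$$

Moreover, $\sigma_j<t_j$ when $j\ge1$.

**Proposition 2.4.** *Let $\psi$ be a staircase of order $M\ge2$. Apply column generation to $\max\{z:(x,z)\in\mathcal H(\psi),\ x\le\sigma_{M-1}\}$, starting from the vertices $(0,\sigma_{M-1})$ and $(1,1)$. Then it makes at least $M-1$ calls.*

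*Proof.* Let $v_j=(t_j,\psi(t_j))$. Suppose that the cache consists of $(0,\sigma_{M-1})$ and $v_0,\dots,v_j$, where $j\le M-2$. The multiplier is the slope of the chord from $(0,\sigma_{M-1})$ to $v_j$, namely

$$\lambda=j+(\sigma_j-\sigma_{M-1})/t_j\in(j,j+1).$$

The unique maximiser of $z-\lambda x$ is then $v_{j+1}$. □

By Corollary 6.2 below, there are staircases of order $2^h$ whose polygons have formulations of size $O(h)$. On these, column generation makes at least $2^h-1$ calls, while the method of Section 4 makes $O(h^3)$.

## 3 The Predictive Cache

### 3.1 Proposed Method

An answer that could not have been predicted imposes a new polynomial equation on $\theta^*$, and this can happen only $d$ times. We do not know which equation is imposed, or which indices are active, so the cache keeps all possibilities with weights.

A *type* is a sign vector, realised at some $\theta\in\mathbb R^d$, of the $P_j$ and all coordinates of the $F_i$. A *hypothesis* is a pair $(\tau,V)$, where $\tau$ is a type and $V\subseteq\mathbb C^d$ is an irreducible variety. It *holds* a generator $g$ if there is an index $i$ such that

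- $i$ is active according to $\tau$, and the sign vector that $\tau$ gives to $F_i$ is that of $g$;
- $F_i$ does not vanish identically on $V$, and $F_i(V)\subseteq\mathbb Cg$.

Each index accounts for at most one generator, because the second condition fixes a line and the first fixes its orientation.

The cache is a finite list of hypotheses with positive weights, of total weight $W$. Its *prediction* $\Gamma$ is the finite set of generators that are held by more than half of the weight. An oracle call is a *hit* if its answer belongs to $\Gamma$ and it refutes no member of $\Gamma$. Otherwise it is a *miss*. On a hit, the optimal value computed from $\Gamma$ is the true one.

**Algorithm 1: Cache update.**
**Data:** a query $c$ and its answer $g$; the constant $E=2N(n+1)^2\Delta$.
**Result:** a new list of hypotheses.

1. Delete every hypothesis that holds a generator refuted by the call.
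2. Replace every remaining hypothesis $(\tau,V)$ that does not hold $g$ by its children. To form them, take each polynomial $g_kF_{i,l}-g_lF_{i,k}$, with $0\le k,l\le n$, that does not vanish identically on $V$. For each irreducible component $V'$ of its zero set in $V$, create $(\tau,V')$ with weight $w\deg V'/(E\deg V)$, where $w$ is the weight of the parent.
3. Delete every hypothesis whose rays have $0$ in their convex hull. If $S$ is known to be bounded, delete every hypothesis that holds a ray.

Initially, the list contains $(\tau,\mathbb C^d)$ with weight $1$ for each type $\tau$, and step 3 is applied. The update is run after every miss. It is not run after a hit unless we say so.

### 3.2 Complexity Analysis

**Lemma 3.1.** *Suppose that Assumption 2 holds, and let $W_0$ be the initial total weight. The children of a hypothesis carry at most half of its weight. After any sequence of updates, $W\ge e^{-\Lambda}W_0>0$.*

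*Proof.* Step 2 uses at most $N(n+1)^2$ polynomials. By Theorem 2.3, each produces children of total weight at most $w\Delta/E$. This proves the first claim.

Call $(\tau,V)$ *true* if $\tau$ is the type of $\theta^*$ and $\theta^*\in V$. Suppose that a true hypothesis holds $g$ through the index $i$. Then $F_i(\theta^*)$ is a multiple of $g$ with the same sign vector, hence a positive multiple. As $i$ is active, $g$ is genuine. So a true hypothesis is never deleted in step 1. It is not deleted in step 3 either, since $S$ contains no line, and has no recession direction if it is bounded.

Suppose that a true hypothesis does not hold the answer $g$. Choose an active $i$ such that $F_i(\theta^*)$ is a positive multiple of $g$. All the polynomials $g_kF_{i,l}-g_lF_{i,k}$ vanish at $\theta^*$. They do not all vanish identically on $V$, since otherwise the hypothesis would hold $g$. Hence one child is true, and its dimension is smaller by one.

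The list therefore always contains a true hypothesis that descends from an initial one through $j\le d$ replacements. Its weight telescopes to $E^{-j}\deg V\ge E^{-d}$. Theorem 2.2 gives $W_0\le(8e\Delta(n+2)N)^d$, and so $W_0E^d\le e^\Lambda$. □

**Theorem 3.2.** *Under Assumption 2, every sequence of queries, finite or infinite and chosen adaptively, causes at most $4\Lambda$ misses. This remains true if the update is also run after some hits.*

*Proof.* If a call refutes a member of $\Gamma$, more than half of the weight is deleted. If its answer is outside $\Gamma$, at least half of the weight does not hold it, and that part is at least halved. Thus a miss multiplies $W$ by at most $3/4$. No update increases $W$. By Lemma 3.1, there are at most $\Lambda/\ln(4/3)\le4\Lambda$ misses. □

The cache cannot tell in advance which calls will miss. The next lemma shows that a few hits are enough to certify a conclusion about $S$.

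**Lemma 3.3.** *Suppose that $\Gamma$ contains a point and that $0$ is not in the convex hull of its set $R$ of rays. Let $Q$ be the convex hull of its points plus $\operatorname{cone}R$.*

1. *For each vertex or extreme ray of $Q$, there is a query on which a hit returns that generator.*
2. *If $\langle c,x\rangle\ge\gamma$ on $Q$ and the query $c$ is a hit, then $\langle c,x\rangle\ge\gamma$ on $S$.*
3. *For each convex set $C$ disjoint from $Q$, there are at most $n$ queries such that, if all are hits, then $C$ is disjoint from $S$.*

*Proof.* (1) For a vertex $v$, query a vector $c$ that is minimised over $Q$ only at $v$. No ray of $\Gamma$ can be the answer, and any other point of $\Gamma$ would refute $v$. An extreme ray $r$ belongs to $R$ and lies outside the cone of the other members of $R$. So there is a $c$ with $\langle c,r\rangle<0\le\langle c,r'\rangle$ for all $r'\in R\setminus\{r\}$. A point would refute $r$, and no other ray of $\Gamma$ can be the answer.

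(2) We have $\langle c,r\rangle\ge0$ on $R$. So the answer is a point of $Q$, and it minimises $\langle c,\cdot\rangle$ over $S$.

(3) Write $Q$ as a finite intersection of closed halfspaces, and apply Helly's theorem to these halfspaces together with $C$. Since $Q\ne\emptyset$, some $n$ or fewer of the halfspaces have an intersection disjoint from $C$. Apply (2) to each of them. □

## 4 Application of the Cache to the ACG-BiO Method

### 4.1 Proposed Method

Let $S$ be bounded, so that $\Gamma$ contains only points. Problem (2) depends only on the image of $S$ under $\pi(x)=(\langle a,x\rangle,\langle c,x\rangle)$. Its certificate therefore has constant size.

**Algorithm 2: Exact solution of a cut problem.**
**Data:** $a,c,\xi$ and the current cache.
**Result:** a solution of (2), or a report that it is infeasible.

After any miss, update the cache and return to step 1.

1. If $\Gamma=\emptyset$, query $0$. Otherwise let $Q=\operatorname{conv}\Gamma$.
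2. If $\langle a,x\rangle>\xi$ on $Q$, query $a$ and report infeasibility.
3. Let $\gamma$ be the optimal value of (2) with $Q$ in place of $S$. Write an optimal point of $\pi(Q)$ as a convex combination of at most two vertices of $\pi(Q)$. For each of them, query a linear combination of $a$ and $c$ that is minimised over $\pi(Q)$ only at that vertex.
4. Choose $\lambda\ge0$ such that $\langle c+\lambda a,x\rangle\ge\gamma+\lambda\xi$ on $Q$, and query $c+\lambda a$.
5. Return the answers from step 3, combined with the same convex weights.

Two vertices suffice in step 3 because an optimal point lies on the lower boundary of the polygon $\pi(Q)$. The multiplier in step 4 exists by linear programming duality.

### 4.2 Complexity Analysis

**Theorem 4.1.** *Suppose that Assumption 2 holds and that $S$ is bounded. With one cache kept throughout, Algorithm 2 solves any $K$ successive cut problems exactly in at most $3K+12\Lambda$ calls. Under Assumption 1 this is $3K+O(p^2m\log(2m/p))$.*

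*Proof.* Each pass makes at most three calls, and ends with a miss or an output. Theorem 3.2 gives the count.

A hit in step 2 shows that the minimum of $\langle a,\cdot\rangle$ over $S$ is attained in $Q$, so (2) is infeasible. A hit in step 3 returns a point of $S$ that minimises the query over $Q$, so its image is the chosen vertex. The output is therefore feasible and has value $\gamma$. By Lemma 3.3(2), a hit in step 4 gives

$$\langle c,x\rangle\ge\gamma+\lambda(\xi-\langle a,x\rangle)\ge\gamma$$

for every feasible $x$. □

Hence, for given supports, the subproblems of ACG-BiO can be solved exactly with the plain LMO, at three calls per iteration plus an overhead that does not depend on $K$.

## 5 Bilevel Optimisation with a Bounded Number of Calls

### 5.1 Proposed Method

We now allow $S$ to be unbounded. Let $f_1,\dots,f_\ell:\mathbb R^n\to\mathbb R$ be known convex functions. Write $x\prec y$ if $(f_1(x),\dots,f_\ell(x))$ is lexicographically smaller than $(f_1(y),\dots,f_\ell(y))$, and $x\preceq y$ if it is smaller or equal. Problem (1) is the minimisation of this order over $S$, with $f_1=f_{\rm lower}$ and $f_2=f_{\rm upper}$.

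Each set $\{x:x\prec y\}$ is convex. Indeed, let $x,x'\prec y$, and let $i$ be the first level at which either differs from $y$. On the open segment between $x$ and $x'$, we have $f_j\le f_j(y)$ for $j<i$ and $f_i<f_i(y)$.

A *cell* of a line-free polyhedron $Q$ is a nonempty polyhedron generated by at most $n+1$ of its vertices and extreme rays. By Carathéodory's theorem, the finitely many cells cover $Q$. A cell $\Sigma$ is *dominant* if for every $y\in Q$ there is an $x\in\Sigma$ with $x\preceq y$.

A dominant cell exists. Otherwise, for each cell $\Sigma$, pick $y_\Sigma\in Q$ strictly better than all of $\Sigma$. A best one of these points lies in some cell $\Sigma'$, and $y_{\Sigma'}$ is strictly better still, which is a contradiction.

**Algorithm 3: Reduction to one cell.**
**Data:** $f_1,\dots,f_\ell$.
**Result:** a polyhedron $\Sigma\subseteq S$ generated by at most $n+1$ oracle answers.

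Repeat the first step that applies, where $R$ is the set of rays of $\Gamma$.

1. If $\Gamma$ has no point, query $0$.
2. If $0\in\operatorname{conv}R$, let $R'$ be the set of rays held by more than a fraction $n/(n+1)$ of the weight. Query a vector $c$ with $\langle c,r\rangle>0$ on $R'$ and $\langle c,r\rangle\ne0$ on $R$. Run the update whether or not the call misses.
3. Otherwise, form $Q$ as in Lemma 3.3. Choose a dominant cell $\Sigma$, and put $C=\{x:x\prec y\text{ for all }y\in Q\}$. Make the queries of Lemma 3.3(1) for the generators of $\Sigma$, and those of Lemma 3.3(3) for $C$, stopping at the first miss. If there is no miss, return $\Sigma$.

### 5.2 Complexity Analysis

**Theorem 5.1.** *Under Assumption 2, Algorithm 3 stops after at most $(2n+1)(4\Lambda+1)+2(n+1)\Lambda$ calls. Under Assumption 1 this is $O(np^2m\log(2m/p))$.*

*The hierarchical problem has a solution over $S$ if and only if it has one over the output $\Sigma$, and every solution over $\Sigma$ is an exact solution over $S$. As $\Sigma$ is explicit, no further call is needed.*

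*Proof.* We first show that the query in step 2 exists. Each member of $R'$ fails to be held by less than a fraction $1/(n+1)$ of the weight. So any $n+1$ members of $R'$ are held by a common hypothesis. By step 3 of Algorithm 1 and Carathéodory's theorem, $0\notin\operatorname{conv}R'$. The vectors that are strictly positive on $R'$ thus form a nonempty open set, which is not covered by the hyperplanes $r^\perp$, $r\in R$.

Since $0\in\operatorname{conv}R$, this query satisfies $\langle c,r\rangle<0$ for some $r\in R$. If the answer is a point, it refutes $r$, and $W$ is at least halved. If the answer is a ray, it is outside $R'$, so a fraction of at least $1/(n+1)$ of the weight does not hold it. In both cases $W$ is multiplied by at most $1-1/(2n+2)$. By Lemma 3.1, step 2 occurs at most $2(n+1)\Lambda$ times.

Every pass through step 1 or step 3 makes at most $2n+1$ calls. Except for the last, it ends with a miss. Theorem 3.2 now gives the count.

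In the last pass, $C$ is convex and disjoint from $Q$. Lemma 3.3 gives $\Sigma\subseteq S$ and $S\cap C=\emptyset$. So for every $u\in S$ there is a $y\in Q$ with $y\preceq u$, and then an $x\in\Sigma$ with $x\preceq y\preceq u$. The claims about solutions follow. □

*Remark 5.1.* Under Assumption 1 the sizes need not be known, because the correctness of an output uses only Lemma 3.3. For $\mu=n,2n,4n,\dots$, run the algorithm for $\mu$ variables and $2\mu$ inequalities. Abort if the list becomes empty or the bound of Theorem 5.1 is exceeded. Once $\mu\ge m$, the true formulation can be padded to this size with nonnegative dummy variables and repeated rows. The total is $O(nm^3)$ calls. The same argument gives $O(m^3)$ calls for one cut problem over a bounded region.

If the objectives are available only through their values and gradients, the LMO count is still independent of the accuracy.

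**Theorem 5.2.** *Suppose that Assumption 2 holds, that $S$ has diameter at most $D$, and that $f_{\rm lower},f_{\rm upper}$ are convex on $\mathbb R^n$ with $L$-Lipschitz gradients, where $L,D>0$ are known. Let $f^*_{\rm lower},f^*_{\rm upper}$ be the optimal values in (1). For every $\epsilon>0$, a point $x\in S$ with*

$$f_{\rm lower}(x)\le f^*_{\rm lower}+\epsilon,\qquad f_{\rm upper}(x)\le f^*_{\rm upper}+\epsilon$$

*can be found with $O(n\Lambda)$ LMO calls and $O(\Lambda\lceil LD^2/\epsilon\rceil)$ first-order evaluations.*

*Proof.* Obtain a point $\bar x\in S$ with one call. Put $K=\lceil16LD^2/\epsilon\rceil$ and $\eta=8LD^2/(K+2)\le\epsilon/2$. We work in passes, and start a new pass after each miss.

If $\Gamma$ is empty, query $0$. If a vertex of $Q=\operatorname{conv}\Gamma$ is farther than $D$ from $\bar x$, make its query from Lemma 3.3(1). Both calls must miss. Otherwise $Q$ has diameter at most $2D$.

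Run $K$ conditional gradient steps for $f_{\rm lower}$ over $Q$, with stepsizes $\alpha_k=2/(k+2)$. Let $y$ be the final point and put $\beta=f_{\rm lower}(y)$. Then run $K$ steps of ACG-BiO over $Q$ with the constant support $\beta$, ending at $x$. All its cuts are satisfied by $y$. Neither run calls the LMO of $S$.

Let $\check f_{\rm lower}$ and $\check f_{\rm upper}$ be the maxima of the tangent planes computed in this pass. By smoothness and the choice of the search points, the recursion $e_{k+1}\le(1-\alpha_k)e_k+2LD^2\alpha_k^2$ holds for each of these gaps:

- $f_{\rm lower}-\check f_{\rm lower}(u)$ along the first run, for every $u\in Q$;
- $f_{\rm lower}-\beta$ along the second run;
- $f_{\rm upper}-\check f_{\rm upper}(u)$ along the second run, for every $u\in Q$ with $\check f_{\rm lower}(u)\le\beta$, since such a point satisfies all the cuts.

Induction gives $e_K\le\eta$. Hence $f_{\rm lower}(x)\le\beta+\eta$, and the known convex sets

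$$C_1=\{\check f_{\rm lower}<\beta-\eta\},\qquad C_2=\{\check f_{\rm lower}\le\beta,\ \check f_{\rm upper}<f_{\rm upper}(x)-\eta\}$$

are disjoint from $Q$. Make the queries of Lemma 3.3 for a cell containing $x$, a cell containing $y$, and the sets $C_1,C_2$. This takes at most $4n+2$ calls.

If all are hits, then $x,y\in S$, and a solution $x^*$ of (1) lies outside $C_1\cup C_2$. We have $\check f_{\rm lower}(x^*)\le f^*_{\rm lower}\le\beta$. Therefore $\beta\le f^*_{\rm lower}+\eta$ and $f_{\rm upper}(x)\le f^*_{\rm upper}+\eta$, so $x$ is as required. By Theorem 3.2, there are at most $4\Lambda+1$ passes. □

## 6 A Matching Lower Bound

### 6.1 Construction

We build polygons from $\Theta(pm)$ truncated staircases. Finding where each one is truncated will take $\Omega(p\log(m/p))$ calls on average. The difficulty is to describe them all with only $m$ inequalities.

A *bounded $(p,m)$-formulation* of a polygon is a polytope in $\mathbb R^p$, given by at most $m$ inequalities, that projects onto it.

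Fix a staircase $\psi$ of order $M$ and integers $h,q\ge1$. There are $\nu=hq$ *stages* $s=kq+i$, where $0\le k<h$ is the *block* and $0\le i<q$. Put $e_s=2qk+i$. Fix numbers $\delta_s>0$ and digits $J_s\in\{1,\dots,M\}$, with $\delta_0=1$ and $J_{\nu-1}=M$. Let $\rho_0=0$ and $\rho_{s+1}=\rho_s+J_s\delta_s$. For $\varepsilon>0$, define

$$\ell_{s,j}(x)=(\rho_s+j\delta_s)x+\delta_s\sigma_j\varepsilon^{2e_s},\qquad \varphi=\min_{0\le s<\nu,\ 0\le j<M}\ell_{s,j}.$$

Throughout this subsection, $\varepsilon\to0$ with everything else fixed. The positive constants $c_0,C_0$ do not depend on $\varepsilon$ and may change from line to line.

If $j\ge J_s$, then $\ell_{s,j}\ge\ell_{s+1,0}$ on $[0,1]$. The remaining lines, which we call *visible*, have strictly increasing slopes in the lexicographic order of $(s,j)$. A visible line $\ell_{s,j}$ other than the last meets the next one at

$$x=\begin{cases}\varepsilon^{2e_s}t_{j+1},& j+1<J_s,\\ \varepsilon^{2e_s}\sigma_j-(\delta_{s+1}/\delta_s)\varepsilon^{2e_{s+1}},& j+1=J_s.\end{cases}\tag{4}$$

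By (3), these abscissae lie in $(0,1)$ and strictly decrease. So each visible line contributes an edge to the graph of $\varphi$. Let $v_{s,j}$ be the left end of that edge, and call it a vertex of stage $s$. The last one is $(0,\varphi(0))$. We also count the right end $(1,1)$ of the graph as a vertex of stage $0$.

By (3) and (4), every vertex $(x,z)$ of stage $s$ has the form

$$x=\varepsilon^{2e_s}t,\qquad z=\rho_sx+\delta_s\varepsilon^{2e_s}\psi(t),\qquad t\in[0,1].\tag{5}$$

If $s<\nu-1$, then also

$$t\ge\sigma_{M-1}/2,\qquad z/x\le\rho_{s+1}+o(1).\tag{6}$$

The second inequality holds because $\varphi(x)/x$ is nonincreasing and the leftmost vertex of stage $s$ lies on $\ell_{s+1,0}$.

**Lemma 6.1.** *If $\mathcal H(\psi)$ has a bounded $(p_0,m_0)$-formulation, then for all small $\varepsilon$ the polygon $\mathcal H(\varphi)$ has a bounded $(p_0+3h+3,\ m_0+7h+5q+7)$-formulation.*

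*Proof.* For $u=(w,x,z)$, define

$$G_s^{\mu,\sigma}(u)=\varepsilon^{-e_s}\,\frac{(\rho_s+\mu\delta_s)x-z}{\delta_s}+\sigma\varepsilon^{e_s}w .$$

This is linear in $u$ and affine in $(\mu,\sigma)$. Moreover, $G_s^{j,\sigma_j}(1,x,z)\ge0$ means $z\le\ell_{s,j}(x)$.

For block $k$, put $E_k=2qk$. Let $U_k$ be the cone defined by

$$0\le x\le\varepsilon^{2E_k}w,\qquad 0\le z\le\varepsilon^{2E_k-1}w,$$

and, if $k<h-1$, also by

$$x\ge\varepsilon^{2E_k+2q-1}w,\qquad z\le\big(\rho_{(k+1)q}+\tfrac12\delta_{(k+1)q}\big)x .$$

By (5) and (6), $U_k$ contains $(1,x,z)$ for every vertex $(x,z)$ of a stage in block $k$.

*Step 1: comparison between blocks.* Let $s=kq+i$ and $s'=k'q+i$, with $k'\ne k$. Let $\sigma\in[\sigma_{M-1},1]$, and suppose that either $\mu\in[1,M]$, or $\mu=0$ and $i\ge1$. We claim that

$$G^{\mu,\sigma}_{s'}\ge G^{\mu,\sigma}_{s}\quad\text{on }U_k.\tag{7}$$

If $k'>k$, then $\rho_{s'}+\mu\delta_{s'}\ge\rho_{(k+1)q}+\delta_{(k+1)q}$ and $e_{s'}\ge E_k+2q$. Hence on $U_k$,

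$$G^{\mu,\sigma}_{s'}\ge c_0\,\varepsilon^{-E_k-2q}x,\qquad G^{\mu,\sigma}_s\le C_0\varepsilon^{-e_s}x+\varepsilon^{e_s}w\le C_0\,\varepsilon^{-E_k-2q+1}x .$$

If $k'<k$, then $e_{s'}\le E_k-q-1$. On $U_k$, the first term of either form has absolute value at most $C_0\varepsilon^{E_k-q}w$. Hence

$$G^{\mu,\sigma}_{s'}-G^{\mu,\sigma}_s\ge\big(\sigma_{M-1}\varepsilon^{E_k-q-1}-C_0\varepsilon^{E_k-q}\big)w .$$

In both cases (7) follows for small $\varepsilon$.

*Step 2: the formulation.* Let $A_0y\le b_0$ be the formulation of $\mathcal H(\psi)$. The variables are $(x,z)$, vectors $u_k=(w_k,x_k,z_k)$ for $0\le k<h$, a scalar $\hat w$, and $\hat y=(\hat x,\hat z,\dots)\in\mathbb R^{p_0}$. Write $u=\sum_ku_k$. The constraints are:

- (a) $A_0\hat y\le\hat wb_0$ and $0\le\hat w\le1$;
- (b) $u_k\in U_k$ for all $k$, $\ \sum_kw_k=1$, $\ x=\sum_kx_k$, and $0\le z\le\sum_kz_k$;
- (c) $\sum_kG^{\mu,\sigma}_{kq+i}(u_k)\ge\mu\hat x+\sigma\hat w-\hat z$ for $0\le i<q$ and $(\mu,\sigma)\in\{1,M\}\times\{\sigma_{M-1},1\}$;
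- (d) $\sum_kG^{0,1}_{kq+i}(u_k)\ge0$ for $1\le i<q$;
- (e) $G^{0,1}_{kq}(u)\ge0$ for $0\le k<h$.

There are $p_0+3h+3$ variables, and all are bounded. Counting an equation as two inequalities, there are at most $(m_0+2)+(6h+6)+4q+(q-1)+h$ inequalities.

*Step 3: the projection lies in $\mathcal H(\varphi)$.* By (b), $0\le x\le1$. By (a), $j\hat x+\sigma_j\hat w-\hat z\ge0$ for all $j$; when $\hat w=0$, boundedness forces $\hat y=0$. Constraint (c) is affine in $(\mu,\sigma)$, so it holds on the whole rectangle $[1,M]\times[\sigma_{M-1},1]$. For $s'=k'q+i$ and $j\ge1$, inequality (7) gives

$$G_{s'}^{j,\sigma_j}(u)=\sum_kG_{s'}^{j,\sigma_j}(u_k)\ge\sum_kG_{kq+i}^{j,\sigma_j}(u_k)\ge j\hat x+\sigma_j\hat w-\hat z\ge0 .$$

For $j=0$, nonnegativity follows from (7) and (d) if $i\ge1$, and from (e) if $i=0$. Thus $0\le z\le\sum_kz_k\le\varphi(x)$.

*Step 4: the projection contains $\mathcal H(\varphi)$.* The projection is convex, and $z$ may be lowered to $0$. So it suffices to lift each vertex $(x,z)$ of a stage $s$, say in block $k$.

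Set $u_k=(1,x,z)$, and set the vectors of the other blocks to zero. With $t$ as in (5), let $\hat w=\varepsilon^{e_s}$, and let $\hat y$ be $\hat w$ times a lift of $(t,\psi(t))$. Constraints (a), (b), (d) and (e) hold. The right side of (c) is

$$\varepsilon^{e_s}(\mu t+\sigma-\psi(t))=G_s^{\mu,\sigma}(u_k)\le C_0\varepsilon^{e_s},$$

and its left side is $G^{\mu,\sigma}_{s'}(u_k)$ for a stage $s'$ of block $k$.

- If $s'=s$, the two sides are equal.
- If $s'<s$, the left side is at least $\sigma_{M-1}\varepsilon^{e_{s'}}-C_0\varepsilon^{2e_s-e_{s'}}\ge c_0\varepsilon^{e_s-1}$.
- If $s'>s$, then $\rho_{s'}+\mu\delta_{s'}\ge\rho_{s+1}+\delta_{s+1}$. By (6), the left side is at least $c_0\varepsilon^{2e_s-e_{s'}}\ge c_0\varepsilon^{e_s-1}$.

So (c) holds for small $\varepsilon$. □

**Corollary 6.2.** *For all $q\ge2$ and $h\ge0$, some staircase $\psi$ of order $q^h$ is such that $\mathcal H(\psi)$ has a bounded $(6h+2,\ 4+h(5q+14))$-formulation.*

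*Proof.* For $h=0$, take $\psi=1$ and the unit square. For the induction step, apply Lemma 6.1 with one block of $q$ stages, $\delta_s=1$ and $J_s=M$. The lines have slopes $sM+j$ and intercepts $\sigma_j\varepsilon^{2s}$, so for small $\varepsilon$ they form a staircase of order $qM$. □

### 6.2 Complexity Analysis

**Theorem 6.3.** *Let $p\ge23$ and $m\ge8p$. There are a number $\xi>0$ and a finite family of polygons with vertex oracles, satisfying Assumption 1 with $n=2$, such that the following holds. Suppose that a randomised algorithm makes at most $T$ calls and, on each polygon $S$ of the family, solves*

$$\max\{z:(x,z)\in S,\ x\le\xi\}$$

*exactly with probability at least $1/2$. Then $T=\Omega(p^2m\log(2m/p))$, with an absolute constant. The same bound holds for problem (1) with $f_{\rm lower}=\max\{x-\xi,0\}^2$ and $f_{\rm upper}=-z$.*

*Proof.* The two problems have the same solutions, so we consider the first.

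*The family.* Let $h=\lfloor(p-5)/9\rfloor\ge2$ and $q=\lfloor m/(2p)\rfloor\ge4$. Take the staircase of order $M=q^h$ from Corollary 6.2. Apply Lemma 6.1 with $h$ blocks of $hq$ stages each, so that $\nu=h^2q$, and with $\delta_s=(M+1)^{-s}$.

The secret is $J=(J_0,\dots,J_{\nu-2})\in\{1,\dots,M\}^{\nu-1}$. Fix one $\varepsilon$ that is small enough for all secrets, and let $S_J=\mathcal H(\varphi)$. Its formulation has $9h+5$ variables and at most $10hq+21h+11$ inequalities. Add at most eight nonnegative dummy variables to reach $p$ variables. The number of inequalities is then at most

$$10hq+21h+19\le 5m/9+3p\le m,$$

and we repeat rows to reach $m$.

Let $\xi=\sigma_{M-1}\varepsilon^{2e_{\nu-1}}$. By (3) and (4), the optimal value is

$$\varphi(\xi)=\big(\rho_{\nu-1}+(M-1)\delta_{\nu-1}\big)\xi+\varphi(0),$$

where $\varphi(0)$ does not depend on $J$. The digits of $\rho_{\nu-1}$ in base $M+1$ are the $J_s$. So a correct output determines the secret.

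*The oracle.* A query $(c_1,c_2)$ with $c_2\ge0$ is answered by $(0,0)$ if $c_1\ge0$, and by $(1,0)$ otherwise. Any other query asks to maximise $z-\lambda x$ for some $\lambda$. If $\lambda<0$, return $(1,1)$. If $\lambda\ge0$, return $v_{s,j}$, where $\ell_{s,j}$ is the visible line with the largest slope not exceeding $\lambda$.

If this is the last visible line, the answer is $(0,\varphi(0))$. Otherwise we call the answer *inner*. For an inner answer,

$$\rho_s+j\delta_s\le\lambda<\rho_s+(j+1)\delta_s .$$

Then $\lfloor\lambda/\delta_s\rfloor$ has the digits $J_0,\dots,J_{s-1},j$ in base $M+1$. By (4), the answer is determined by $\lambda$, the stage $s$, and one bit that says whether $j+1=J_s$.

*Counting transcripts.* Choose $J$ uniformly at random. By averaging, some fixed choice of the algorithm's randomness succeeds on at least half of the secrets. We may assume that this deterministic algorithm makes exactly $T$ calls.

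At any time, let $\bar s$ be the largest stage of an inner answer so far, or $0$ if there is none. The earlier queries and the stages of their inner answers determine $J_0,\dots,J_{\bar s-1}$. These digits determine the answer to every query with $c_2\ge0$ or $\lambda<\rho_{\bar s}$. Every other answer is either $(0,\varphi(0))$, or an inner answer of a stage $s\ge\bar s$ with one of two bits.

So each answer can be encoded by one of three symbols, together with the increase in $\bar s$. The $T$ increases are nonnegative integers with sum at most $\nu-1$. The number of transcripts is therefore at most

$$3^T\binom{T+\nu-1}{T}\le6^T2^{\nu-1}.$$

Each transcript gives a correct output for at most one secret, so $6^T2^{\nu-1}\ge M^{\nu-1}/2$. Thus

$$T\log_26\ \ge\ (h^2q-1)(h\log_2q-1)-1=\Omega(h^3q\log q).$$

Since $h=\Theta(p)$ and $q=\Theta(m/p)$, this is $\Omega(p^2m\log(2m/p))$. □

*Remark 6.1.* Taking $p=\lfloor m/8\rfloor$ gives $\Omega(m^3)$ for large $m$, which matches Remark 5.1 for one cut. The miss bound of Theorem 3.2 is also optimal under Assumption 1, for $n=2$ and the sizes in Theorem 6.3. Indeed, Algorithm 2 uses only the finite set $\Gamma$, so a cache with asymptotically fewer misses would contradict that theorem.

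## 7 Conclusion

Over a line-free polyhedron with an $m$-inequality formulation and an exact oracle that returns basic solutions, a convex bilevel problem with known objectives can be solved exactly with $O(nm^3)$ linear oracle calls. For bounded regions, the worst-case cost of the cut problem in ACG-BiO is $\Theta(m^3)$ calls. More precisely, it is $\Theta(p^2m\log(2m/p))$ for formulations with $p\ge23$ variables and $m\ge8p$ inequalities.

These are results on oracle complexity, and we have no efficient implementation of the cache. We also do not know whether the factor $n$ in Theorem 5.1 is necessary, or whether the lower bound persists for formulations without auxiliary variables.
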